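# Second order cone programming for granular contact mechanics with $\tilde O(n^{3/8})$ linear systems per contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of solving, with high precision, the convex relaxation of a contact problem between rigid bodies with Coulomb or rolling friction. For $n$ contacts, interior point theory gives a bound of about $\sqrt n$ linear systems, each involving the whole assembly. Bounds based on the rank of the constraints give nothing better for a granular material. We show that the exponent $1/2$ can be lowered. Suppose that the contacts are divided into subassemblies of size at most $\bar n$, and that $B\ge n/\bar n$ bounds the total dimension of their interfaces. Under a quantitative Slater hypothesis, we give a randomized interior point algorithm which, in exact arithmetic, needs $\tilde O(\sqrt B)$ linear systems on the whole assembly and $\tilde O(\sqrt B+\sqrt{\bar n})$ on each subassembly. The hidden factors are polylogarithmic in the size, the data bounds and the accuracy. Neither full rank nor strict complementarity is assumed. In a three-dimensional assembly with bodies of bounded size and a bounded density of contacts, every contact therefore enters only $\tilde O(n^{3/8})$ linear systems. The proof combines weights that measure the influence of each constraint on the interface with an energy identity that lets each subassembly choose its own steplength. The improvement concerns the total size of the systems and the number of global ones, not the parallel time.

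## 1 Introduction

Simulations of granular materials, masonry and other large collections of rigid bodies spend most of their time computing contact forces. At each time step, the convex relaxation of Coulomb's law leads to a second order cone optimization (SOCO) problem with one cone per contact. The same problem is the inner step of the fixed point method of [3] for the exact law. Acary, Armand, Nguyen and Shpakovych [2] showed that a carefully implemented interior point algorithm solves it accurately, even with redundant constraints or rolling friction. Nearly all the effort goes into linear systems posed on the whole assembly. We ask how many such systems are needed.

For $n$ contacts, the classical bound is $O(\sqrt n\log(1/\varepsilon))$ [15, 16, 17]. Lee and Sidford [12] replaced $n$ by the rank of the constraints in linear optimization, and Song and Zhang [18] recently extended their barrier to semidefinite optimization. This helps when a few bodies touch at many points. In a packing, each body has a bounded number of contacts and the rank is proportional to $n$, so the exponent remains $1/2$.

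A packing has another useful feature: a region acts on the rest only through its surface. This is the basis of domain decomposition methods for granular dynamics, such as [4]. In optimization, such structure has been used in three ways.

- Decomposition with the logarithmic barrier [21] distributes the work, but its iteration bound still depends on the total number of constraints.
- The universal barrier [16] of the set of admissible interface velocities has a parameter of the order of the interface dimension, but its evaluation is a volume computation. The method of [8] uses this barrier to bound the number of oracle calls.
- The algorithms of [7, 9] keep about $\sqrt n$ steps and update a nested dissection factorization cheaply. They take nearly linear time for bounded treewidth, and time $\tilde O(n^{11/6})$ for linear programs with the separators of a three-dimensional mesh.

We prove that the cost of the interfaces and the cost of the interiors can be made to add. Under a quantitative Slater hypothesis, a randomized algorithm needs $\tilde O(\sqrt B)$ global systems, and $\tilde O(\sqrt B+\sqrt{\bar n})$ local systems per subassembly (Theorem 1). In a three-dimensional packing of bounded density, one can take both $B$ and $\bar n$ of order $n^{3/4}$. All the systems together then have the size of $\tilde O(n^{3/8})$ global ones (Theorem 2). To our knowledge, no exponent below $1/2$ was known for this class with a polylogarithmic dependence on the accuracy.

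Several ingredients are borrowed. Weighting the constraints by slightly damped leverage scores follows [12], and estimating such scores by random projection follows [19]. We also use the target following viewpoint of [10], the Robin transmission conditions of Lions [13], and the polyhedral approximation of Ben-Tal and Nemirovski [5]. Raising weights where the iterates move quickly is an idea of [6, 14]. The new point is the treatment of the leverage scores of a Schur complement. We only keep the weights above these scores, and we estimate their increments. The resulting correction is always slightly smaller than the motion that caused it. A subassembly therefore dissipates energy, however many internal steps it takes.

The article is organized as follows. Section 2 presents the models and the measure of cost. Section 3 gives the decomposed problem and its energy identity. The weights are studied in Section 4 and the algorithm in Section 5. The main theorem is proved in Section 6 and applied to granular assemblies in Section 7. Two routine arguments are placed in the appendices.

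## 2 Mechanical models

We consider the convex model of [2],

$$Mv+f=H^\top r,\qquad Hv+w=u,\qquad \mathcal F^*\ni u\perp r\in\mathcal F. \tag{1}$$

The matrix $M$ is positive definite and block diagonal, with one block of order at most six per body. The row block $H_i$ of contact $i\in\{1,\dots,n\}$ involves at most two bodies, and every body has a contact. The friction coefficients have been absorbed into $H$ and $w$. The cone $\mathcal F$ is dual to $\mathcal F^*=\prod_i\mathcal F_i^*$, where

$$\mathcal F_i^*=\{(u_0,\bar u):u_0\ge\|\bar u\|\}\quad\text{or}\quad \mathcal F_i^*=\{(u_0,\bar u,\tilde u):u_0\ge\|\bar u\|+\|\tilde u\|\},$$

with $\bar u,\tilde u\in\mathbb R^2$. These are the frictional contact (FC) and rolling friction (RF) models.

**Assumption 1** (Quantitative Slater hypothesis)**.** *A number $R\ge2$ is given which bounds the norms of $M$, $M^{-1}$, $H$, $f$ and $w$. There exists $v^\circ$ with $\|v^\circ\|\le R$ such that $\mathcal F^*$ contains the ball of radius $1/R$ centered at $u^\circ=Hv^\circ+w$.*

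The point $v^\circ$ need not be known. Under this assumption, (1) has a solution and its velocity $\hat v$ is unique [2, Proposition 1]. For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a triple with $u\in\mathcal F^*$, $r\in\mathcal F$ and

$$\max\{\|Mv+f-H^\top r\|,\ \|Hv+w-u\|,\ u^\top r,\ \|v-\hat v\|\}\le\varepsilon .$$

We set $L=\log(nR/\varepsilon)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides a fixed power of $L$.

Let $I_1,\dots,I_J$ be a partition of the contacts, with $|I_j|\le\bar n\le n$. Subassembly $j$ consists of the contacts of $I_j$ and a copy of each body that they involve. A body with several copies is *shared*, and its mass matrix and load are divided equally among them. This defines local data $M_j,f_j$ and a local velocity $v_j$. The shared degrees of freedom of subassembly $j$ form its *interface*, whose dimension is denoted by $b_j$. We put

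$$B=\max\Big\{\sum_j b_j,\ n/\bar n\Big\}.$$

Let $Q_i$ denote arbitrary positive semidefinite blocks.

- A *global system* is a linear system with matrix $M+\sum_iH_i^\top Q_iH_i$. This is the form of the Newton systems of [2] after elimination of the reactions.
- A *local system* has matrix $M_j+\sum_{i\in I_j}H_i^\top Q_iH_i$, or the principal submatrix of it obtained by clamping the interface.

We work in exact real arithmetic, with elementary functions and Gaussian samples.

## 3 Basic properties

Let $\delta=e^{-C_0L}$. The symbol $\Theta$ stands for bounds of the form $(nR\log(1/\delta))^{O(1)}$. Only finitely many occur, and we fix the absolute constant $C_0$ so large that all of them satisfy $\Theta\delta^{1/4}\le\varepsilon$. Products, powers, logarithms and inequalities of vectors are componentwise, and $\mathbf 1$ is a vector of ones.

Both friction cones are handled by the following form of the construction in [5]. It is proved in Appendix A.

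**Lemma 1.** *There are matrices $G,G'$, with $O(\log(1/\delta))$ rows and columns and with bounded entries, such that:*

*(i) for each $u\in\mathcal F_i^*$ there is $z$ with $Gu+G'z\ge0$ and $\|z\|_\infty\le\|u\|$;*

*(ii) if $Gu+G'z\ge-\theta\mathbf 1$ with $\theta\ge0$, then $\operatorname{dist}(u,\mathcal F_i^*)=O(\delta\|u\|+\theta\log(1/\delta))$.*

In subassembly $j$, let $F$ collect the vectors $G(H_iv_j+w_i)+G'z_i$ for $i\in I_j$. We introduce elastic variables $\xi=(\xi',\xi'')$ and set $y_j=(v_j,z,\xi)$. The slacks and the objective are

$$s_j=(F+\xi',\ \delta^{-1}\mathbf 1-F+\xi''),\qquad \tfrac12v_j^\top M_jv_j+f_j^\top v_j+\tfrac\delta2\|z\|^2+\tfrac1{2\delta}\|\xi\|^2 .$$

The second group of slacks serves only to provide a starting point. We write these expressions as $A_jy_j+s_j^\circ$ and $\frac12y_j^\top K_jy_j+c_j^\top y_j$, where $K_j\succeq\delta I$. Let $N_j$ be the number of slacks, $N=\sum N_j=O(nL)$, and $\bar N=N\bar n/n\ge N_j$.

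Let $\Gamma_j$ extract the interface velocity $\eta_j=\Gamma_jy_j$. All iterates will satisfy

$$s_j=A_jy_j+s_j^\circ,\qquad K_jy_j+c_j=A_j^\top x_j+\Gamma_j^\top g_j,\qquad x_j>0,\ s_j>0, \tag{2}$$

where $x_j$ is a multiplier and $g_j$ an interface force. These equations imply $\xi=\delta x_j$.

Let $E$ be the matrix that duplicates the velocities of the shared bodies, and let $\mathcal C$ be its range. The copies agree when $\eta=(\eta_j)\in\mathcal C$. The interface forces balance when $g=(g_j)\in\mathcal C^\perp$. It suffices to reach these two conditions and complementarity approximately, as is proved in Appendix A.

**Proposition 1.** *Under Assumption 1, suppose that (2) holds for all $j$ and that $x^\top s$, $\operatorname{dist}(\eta,\mathcal C)$ and $\operatorname{dist}(g,\mathcal C^\perp)$ are at most $\delta^2$. Then an $\varepsilon$-solution can be recovered in $\tilde O(n)$ operations.*

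We omit the index $j$ when considering a single subassembly. The Nesterov–Todd scaling and the scaled point are $p=\sqrt{x/s}$ and $\omega=\sqrt{xs}$. For any $p>0$, define

$$\hat A(p)=\begin{pmatrix}\operatorname{diag}(p)A\\K^{1/2}\end{pmatrix},\qquad S(p)=\hat A(p)^\top\hat A(p),\qquad Z(p)=(\Gamma S(p)^{-1}\Gamma^\top)^{-1}.$$

The Schur complement $Z(p)$ is the *impedance* of the subassembly. It satisfies $\eta^\top Z(p)\eta=\min\{\|\hat A(p)y\|^2:\Gamma y=\eta\}$, and

$$\delta I\preceq Z(p)\preceq\delta^{-2}I. \tag{3}$$

For the upper bound, extend $\eta$ by zero velocities, take $z=0$, and choose $\xi$ so that $Ay=0$.

The variables $z$ and $\xi$ can be eliminated contact by contact. Hence a system with $S(p)$, or with its restriction to $\ker\Gamma$, costs one local system. So does a product with $Z(p)$ or $Z(p)^{-1}$.

Given $h$ and $\Delta g$, a *local step* is defined by

$$S(p)\Delta y=2A^\top(ph)+\Gamma^\top\Delta g,\qquad \Delta s=A\Delta y,\qquad \Delta x=2ph-p^2\Delta s .$$

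It preserves the equations in (2). With $k=h-p\Delta s$, the new point is

$$x^+=p(\omega+h+k),\qquad s^+=(\omega+h-k)/p. \tag{4}$$

To first order, $h$ is the change of $\omega$ and $k/\omega$ is the change of $\log p$. Given a reference matrix $Z\succ0$, we define the dissipation and the incoming and outgoing waves by

$$\vartheta^2=\|k\|^2+\|\Delta y\|_K^2,$$

$$a^{\rm in}=\tfrac12(Z^{1/2}\Gamma\Delta y+Z^{-1/2}\Delta g),\qquad a^{\rm out}=\tfrac12(Z^{1/2}\Gamma\Delta y-Z^{-1/2}\Delta g).$$

Waves are stored after multiplication by $Z^{1/2}$, so that this square root is never computed.

**Proposition 2.** *For every $h$ and $\bar a$ there is a local step with $a^{\rm in}=\bar a$. Every local step satisfies*

$$\vartheta^2+\|a^{\rm out}\|^2=\|h\|^2+\|a^{\rm in}\|^2. \tag{5}$$

*If $\frac18Z(p)\preceq Z\preceq8Z(p)$, then*

$$\|a^{\rm in}\|^2\le8(\|h\|^2+\vartheta^2). \tag{6}$$

*In that case, for $0<\theta\le1/2$, a step with $\|a^{\rm in}-\bar a\|\le\theta(\|\bar a\|+\|h\|)$ is obtained with $O(\log(1/\theta))$ local systems and products with $Z$.*

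*Proof.* We have $K\Delta y=A^\top\Delta x+\Gamma^\top\Delta g$. Multiplying by $\Delta y$ gives (5), because $\Delta x^\top\Delta s=\|h\|^2-\|k\|^2$ and $\Delta g^\top\Gamma\Delta y=\|a^{\rm in}\|^2-\|a^{\rm out}\|^2$.

Next, $\hat A\Delta y=(h-k,K^{1/2}\Delta y)$ and $\Gamma^\top\Delta g=\hat A^\top(-h-k,K^{1/2}\Delta y)$. Hence

$$\|\Gamma\Delta y\|_{Z(p)}^2+\|\Delta g\|^2_{Z(p)^{-1}}\le2\|h\|^2+2\vartheta^2,$$

which gives (6).

For fixed $h$, the wave $a^{\rm in}$ is an affine function of $Z^{-1/2}\Delta g$, with the positive definite matrix $\frac12(I+Z^{1/2}Z(p)^{-1}Z^{1/2})$. This proves existence. Under the last hypothesis, the spectrum of this matrix lies in $[\frac12,\frac92]$. The iteration $\Delta g\leftarrow\Delta g+\frac15Z^{1/2}(\bar a-a^{\rm in})$ then reduces the error by the factor $0.9$. At the starting value $\Delta g=0$, (5) gives $\vartheta=\|h\|$ and (6) gives $\|a^{\rm in}\|\le4\|h\|$. □

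Now let $Z$ be block diagonal, each block being an impedance $Z_j(\cdot)$ at some scaling. Let $P$ be the orthogonal projector onto $Z^{1/2}\mathcal C$. The *mismatch* is

$$a=-(I-P)Z^{1/2}\eta-PZ^{-1/2}g. \tag{7}$$

With distances measured in the indicated norms, it satisfies

$$\|a\|^2=\operatorname{dist}_Z(\eta,\mathcal C)^2+\operatorname{dist}_{Z^{-1}}(g,\mathcal C^\perp)^2. \tag{8}$$

**Proposition 3.** *The mismatch is computed with one global system and $O(1)$ local systems per subassembly. Suppose that the subassemblies then take local steps, whose incoming and outgoing waves sum to $\Sigma^{\rm in}$ and $\Sigma^{\rm out}$. For the same $Z$, the new mismatch has norm at most $\|a-\Sigma^{\rm in}\|+\|\Sigma^{\rm out}\|$.*

*Proof.* We have $Z^{1/2}a=-Z\eta+ZE(E^\top ZE)^{-1}E^\top(Z\eta-g)$, and $E^\top ZE$ is the Schur complement of a global matrix on the shared bodies. The steps add $\Sigma^{\rm in}+\Sigma^{\rm out}$ to $Z^{1/2}\eta$ and $\Sigma^{\rm in}-\Sigma^{\rm out}$ to $Z^{-1/2}g$. The new mismatch is therefore $a-\Sigma^{\rm in}-(I-2P)\Sigma^{\rm out}$, and $I-2P$ is orthogonal. □

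## 4 Weights related to an interface

Many local steps can be taken between two global systems, provided that the impedances hardly change. We now identify the constraints on which an impedance depends.

Let $P_1$ and $P_0$ be the orthogonal projectors onto the range of $\hat A(p)$ and onto $\hat A(p)\ker\Gamma$. Then $\Pi(p)=P_1-P_0$ is an orthogonal projector of rank $b=b_j$. For a matrix $X$, let $\operatorname{col}(X)$ be the vector of the norms of its first $N_j$ columns. We define

$$\ell(p)=\operatorname{col}(\Pi(p)),\qquad\text{so that}\qquad\|\ell(p)\|^2\le b .$$

This bound does not depend on the number of internal bodies or contacts.

**Proposition 4.** *Let $p'=pe^\kappa$ with $\|\kappa\|_\infty<1$, and let primes denote values at $p'$. Put $\chi=\|\kappa\ell\|/(1-\|\kappa\|_\infty)$. Then*

$$\|\ell'-\ell\|\le\chi,\qquad\|\Pi(I-\Pi')\|_F=\|(I-\Pi)\Pi'\|_F\le\chi,$$

$$e^{-2\chi}Z(p)\preceq Z(p')\preceq e^{2\chi}Z(p).$$

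*Proof.* Consider the path $pe^{t\kappa}$, $0\le t\le1$. The derivative of $\hat A$ is $\Lambda\hat A$, where $\Lambda=\operatorname{diag}(\kappa,0)$. Thus

$$\dot P_i=(I-P_i)\Lambda P_i+P_i\Lambda(I-P_i),\qquad i=0,1.$$

Since $P_1\Pi=\Pi$ and $P_0\Pi=0$, we obtain $\dot\Pi\,\Pi=(I-P_1-P_0)\Lambda\Pi$. The projectors $I-P_1$ and $P_0$ have orthogonal ranges, so $\|I-P_1-P_0\|\le1$.

We transport an orthonormal basis $U(0)$ of the range of $\Pi(p)$ by the equation $\dot U=\dot\Pi U$, as in [11]. Because $\Pi\dot\Pi\Pi=0$, the matrix $X=(I-\Pi)U$ solves $\dot X=-\Pi\dot\Pi X$ and so vanishes. The same identity shows that $U^\top U$ is constant. Hence $U(t)$ is an orthonormal basis of the moving range, the norms of its first $N_j$ rows form $\ell$, and $\|\dot U\|_F\le\|\Lambda U\|_F$.

Let $m=\max_t\|\Lambda U(t)\|_F$. Then $\|U(t)-U(0)\|_F\le m$, and therefore $m\le\|\kappa\ell\|+\|\kappa\|_\infty m$. This gives $m\le\chi$ and the first inequality.

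Both Frobenius norms in the statement have the square $b-\operatorname{tr}\Pi\Pi'$. They equal $\|(I-\Pi')(U(0)-U(1))\|_F$, which is at most $\chi$.

Finally, the minimizer $y$ defining $\eta^\top Z\eta$ satisfies $\hat Ay\in\operatorname{range}U$. Hence

$$|\eta^\top\dot Z\eta|=2|(\hat Ay)^\top\Lambda\hat Ay|\le2m\,\eta^\top Z\eta ,$$

and we conclude by integration. □

The constant one in front of $\|\kappa\ell\|$ is essential in what follows. An estimate of $\ell'$ with relative error $\gamma$ would destroy it, since the error could have norm $\gamma\sqrt b$. We estimate the increment instead.

**Proposition 5.** *Let $0<\gamma\le1/3$ and $0<\theta\le 1/2$. With $O(\gamma^{-2}\log(N/\theta))$ local systems, and with failure probability at most $\theta$, one can compute:*

*(i) a vector $\tilde\ell$ with $\ell\le\tilde\ell\le2\ell$;*

*(ii) if $\chi\le\gamma$ in Proposition 4, a vector $\zeta\ge0$ with $\ell'\le\ell+\zeta$ and $\|\zeta\|\le(1+O(\gamma))\chi$.*

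*Proof.* Let $W$ have $m$ rows of independent centered Gaussian entries with variance $1/m$. For a fixed vector $z$, we have $|\,\|Wz\|-\|z\|\,|\le\gamma\|z\|$, except with probability at most $2e^{-m\gamma^2/8}$ [20, Chapter 2]. Thus $\operatorname{col}(WX)/(1-\gamma)$ overestimates $\operatorname{col}(X)$ by a factor at most $(1+\gamma)/(1-\gamma)$. Its computation needs $m$ products with $X^\top$, and a product with $\Pi$ or $\Pi'$ costs two local systems. Taking $X=\Pi$ proves (i).

Let $z$ be column $i$ of $\Pi'$. We have $\|z\|^2=\|\Pi z\|^2+\|(I-\Pi)z\|^2$, with $\|\Pi z\|\le\|z\|$ and $\|(I-\Pi)z\|\le\gamma\|z\|$. Therefore $\|z\|\le\|\Pi z\|+\gamma\|(I-\Pi)z\|$, which yields

$$\ell'\le\ell+\operatorname{col}(\Pi(I-\Pi'))+\gamma\operatorname{col}((I-\Pi)\Pi').$$

Let $\zeta$ be the sum of the estimates of the last two terms. Proposition 4 bounds its norm. □

## 5 Interior point algorithm

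Let $C_1$ be a sufficiently large absolute constant, chosen after $C_0$. The parameters are

$$\beta=\frac1{C_1L},\qquad\gamma=\beta^5,\qquad\sigma=\frac{\beta^9}{\sqrt B},\qquad\lambda=\frac NB,\qquad\nu_j=N_j+\lambda b_j. \tag{9}$$

Note that $\lambda\le\bar N$ and $\sum\nu_j\le2N$. We use without comment that $\beta$ is smaller than any required absolute constant.

The weights are evaluated at a damped scaling:

$$\alpha=\mathbf 1+\sqrt\lambda\,\ell(p^{1-\beta}).$$

The algorithm keeps $\omega$ essentially above $\rho\alpha$, where $\rho^2$ plays the role of the barrier parameter. Each subassembly also carries two quantities. The vector $e_j\ge0$ is an increase of $\omega_j$ that remains to be made. The number $\phi_j\ge0$ raises all the weights of a subassembly that has moved a lot. With $\rho_j=\rho+\phi_j$, the local invariants are

$$\omega_j+e_j\ge\rho\alpha_j+\phi_j\mathbf 1,\qquad\|e_j\|\le\gamma\rho_j. \tag{10}$$

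Let $\Omega=\rho\sqrt N/\beta$, and let $a$ be the mismatch for the impedances $Z_j(p_j^{1-\beta})$. The global invariants are

$$\sigma\|\omega\|^2+\|a\|^2\le\sigma\Omega^2,\qquad\|a\|\le\sigma\Omega/\beta^2,\qquad\|e\|\le\beta\sigma\Omega. \tag{11}$$

Appendix B constructs a starting point that satisfies (2), (10) and (11) with $\rho=\delta^{-2}$.

---

**Algorithm 1** One round of the interior point algorithm

1. Fix the reference matrices $Z_j(p_j^{1-\beta})$ for the round, and compute the mismatch $a=(a_j)$.
2. Independently for each subassembly $j$, set
$$q_j=\|a_j\|+\sigma\|\omega_j\|+\|e_j\|+\sigma\rho\sqrt{\nu_j},\qquad T=\lceil\gamma^{-2}(1+q_j/\rho_j)\rceil,\qquad d_0=0.$$
For $t=0,\dots,T-1$:
   - Compute $\tilde\ell_t$ at $p_t^{1-\beta}$ by Proposition 5(i).
   - Set $\psi_t=\sigma\rho(\mathbf 1+\sqrt\lambda\,\tilde\ell_t)+e_j+\gamma q_j\bar N^{-1/2}\mathbf 1$ and $h_t=d_t+(\psi_t-\sigma\omega_t)/T$.
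   - Take a local step with $h=h_t$ and $\|a_t^{\rm in}-a_j/T\|\le\gamma q_j/T$.
   - Compute $\zeta_t$ for the pair $p_t^{1-\beta},p_{t+1}^{1-\beta}$ by Proposition 5(ii).
   - Set $d_{t+1}=\rho\sqrt\lambda\,\zeta_t+(\omega_t+h_t-\omega_{t+1})$.

   Then set $e_j\leftarrow d_T$ and $\phi_j\leftarrow(1-\sigma)(\phi_j+\gamma q_j\bar N^{-1/2})$.
3. Set $\rho\leftarrow(1-\sigma/8)\rho$.

---

Each estimate uses fresh random numbers. In this section we assume that all estimates succeed. A superscript $+$ denotes a value at the end of the round. From (9) and (11), the vector $q=(q_j)$ satisfies

$$\|q\|\le2\sigma\Omega/\beta^2=2\beta\gamma\rho\sqrt\lambda. \tag{12}$$

**Proposition 6.** *Suppose that (2), (10) and (11) hold at the start of a round. Then, in each subassembly:*

*(i) all iterates satisfy (2) and $\omega_t\ge\frac12\rho_j\mathbf 1$, and $\|h_t\|$ and $\vartheta_t$ are at most $32q_j/(\beta T)$;*

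*(ii) $d_{t+1}\ge0$ and $\|d_{t+1}\|^2\le(1-\beta)\|k_t\|^2$;*

*(iii) $Z(p_t^{1-\beta})$ stays within a factor $e^{128\gamma}$ of the reference matrix;*

*(iv) the invariants (10) hold at the end of the round, and $\|e_j^+\|\le\gamma q_j$.*

*Proof.* We write $q,e,\phi,\nu$ for $q_j,e_j,\phi_j,\nu_j$. Let $\varphi_0=\phi$ and

$$\varphi_{t+1}=(1-\sigma/T)\varphi_t+\gamma q/(T\sqrt{\bar N}).$$

Then $\varphi_t\ge(1-\sigma)\phi$ and $\varphi_T\ge\phi^+$. We prove (i) and (ii) by induction, together with

$$\|d_t\|\le\frac{16q}{\beta T},\qquad \omega_t+d_t+(1-t/T)e\ge\rho\alpha_t+\varphi_t\mathbf 1. \tag{13}$$

For $t=0$, this follows from (10). The choice of $T$ gives $32q/(\beta T)\le\gamma\rho_j/2$.

Suppose that (13) holds at $t$. The entries of $d_t$ and $e$ are at most $\gamma\rho_j$, and the right-hand side of the second inequality is at least $(1-\sigma)\rho_j\mathbf 1$. Hence

$$\omega_t\ge(1-3\gamma)(\rho\alpha_t+\varphi_t\mathbf 1)\ge\tfrac12\rho_j\mathbf 1. \tag{14}$$

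We first bound the step. We have

$$\|\psi_t\|\le3\sigma\rho\sqrt\nu+\|e\|+\gamma q\le4q. \tag{15}$$

By (4), each earlier step satisfies $0<\omega_{t'+1}\le\omega_{t'}+h_{t'}$. Thus $\sigma\|\omega_t\|\le q+32\sigma q/\beta\le2q$, and $T\|h_t\|\le16q/\beta+6q$. Since $T\|a_t^{\rm in}\|\le2q$, identity (5) gives

$$T\vartheta_t\le16q/\beta+8q.$$

In particular $|h_t|$ and $|k_t|$ are at most $\gamma\omega_t$, so the new point is positive. This proves (i) for this step.

Formula (4) gives

$$\omega_{t+1}=\sqrt{(\omega_t+h_t)^2-k_t^2},\qquad\log\frac{p_{t+1}}{p_t}=\operatorname{artanh}\frac{k_t}{\omega_t+h_t}.$$

Consequently

$$0\le\omega_t+h_t-\omega_{t+1}\le2\gamma|k_t|,\qquad\Big|\log\frac{p_{t+1}}{p_t}\Big|\le(1+2\gamma)\frac{|k_t|}{\omega_t}. \tag{16}$$

Apply Proposition 4 at the damped scaling, with $\kappa=(1-\beta)\log(p_{t+1}/p_t)$. By (14), we have $\rho\sqrt\lambda\,\ell(p_t^{1-\beta})\le(1+4\gamma)\omega_t$. The corresponding number $\chi_t$ therefore satisfies

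$$\rho\sqrt\lambda\,\chi_t\le(1-\beta+O(\gamma))\|k_t\|.$$

With (12), this gives $\chi_t\le64\gamma/T\le\gamma$. Summing over $t$ will give (iii). Proposition 5(ii) applies, and with (16) it yields $\|d_{t+1}\|\le(1-\beta+O(\gamma))\|k_t\|$. This proves (ii), and

$$T\|d_{t+1}\|\le(1-\beta/2)(16q/\beta+8q)\le16q/\beta .$$

For the second part of (13), the definitions and the nonnegativity of $d_t$ and $e$ give

$$\begin{aligned}\omega_{t+1}+d_{t+1}+\Big(1-\frac{t+1}T\Big)e\ \ge\ &\Big(1-\frac\sigma T\Big)\Big(\omega_t+d_t+\Big(1-\frac tT\Big)e\Big)\\&+\frac\sigma T\rho\alpha_t+\frac{\gamma q}{T\sqrt{\bar N}}\mathbf 1+\rho\sqrt\lambda\,\zeta_t .\end{aligned}$$

The right-hand side is at least $\rho(\alpha_t+\sqrt\lambda\,\zeta_t)+\varphi_{t+1}\mathbf 1$, and $\alpha_t+\sqrt\lambda\,\zeta_t\ge\alpha_{t+1}$. The induction is complete.

Assertion (iv) follows from (13) at $t=T$, because $\rho^+\le\rho$, $\rho_j^+\ge(1-\sigma)\rho_j$ and $T\ge\gamma^{-2}$. □

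The damped impedance is comparable to the actual one as long as

$$\|\log p_t\|_\infty\le1/\beta. \tag{17}$$

Indeed, $Z(p_t)$ is then within a factor $e^2$ of $Z(p_t^{1-\beta})$. By Proposition 6(iii), it is within a factor $8$ of the reference matrix, so all of Proposition 2 applies. Condition (17) will be verified in Section 6.

**Proposition 7.** *Suppose that (2), (10) and (11) hold at the start of a round, and that (17) holds during the round. Then (11) holds at its end.*

*Proof.* We first consider one subassembly, with the notation of the previous proof. For a sequence $(z_t)$, put $\langle z\rangle^2=T\sum_{t<T}\|z_t\|^2$. This defines a norm, and $\|\sum_{t<T} z_t\|\le\langle z\rangle$. From (5), Proposition 6(ii) and the tolerance on the steps, we have

$$\langle a^{\rm out}\rangle^2-\langle a^{\rm in}\rangle^2=\langle h\rangle^2-\langle\vartheta\rangle^2,\qquad\langle d\rangle^2\le(1-\beta)\langle\vartheta\rangle^2,\qquad\langle a^{\rm in}\rangle\le\|a_j\|+\gamma q. \tag{18}$$

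By (16) and Proposition 6(i), $\|\omega_t-\omega_0\|=O(q/\beta)$. Let $\Psi_j=\max_t\|\psi_t\|$.

*Decrease of $\omega$.* Since $Th_t+\sigma\omega_t=Td_t+\psi_t$, we have

$$\|Th_t+\sigma\omega_t\|^2\le\frac{T^2\|d_t\|^2}{1-\beta}+\frac{\Psi_j^2}\beta .$$

Averaging over $t$ gives

$$\langle h\rangle^2+2\sigma\sum_t\omega_t^\top h_t+\frac{\sigma^2}T\sum_t\|\omega_t\|^2\le\langle\vartheta\rangle^2+\frac{\Psi_j^2}\beta .$$

We insert the two inequalities

$$2\omega_t^\top h_t\ge\|\omega_{t+1}\|^2-\|\omega_t\|^2-\|h_t\|^2,\qquad\|\omega_t\|^2\ge\tfrac12\|\omega_0\|^2-\|\omega_t-\omega_0\|^2 .$$

Using (18) and $\sigma/\beta^2\le\gamma$, we obtain

$$\sigma\|\omega_j^+\|^2+\langle a^{\rm out}\rangle^2\le\Big(1-\frac\sigma2\Big)\sigma\|\omega_j\|^2+\|a_j\|^2+\frac{\Psi_j^2}\beta+O(\gamma q^2). \tag{19}$$

*Absorption of the wave.* Let $V=\max_t\|\psi_t-\sigma\omega_t\|$, so that $V\le\Psi_j+\sigma\|\omega_j\|+\gamma q$. From $\langle h\rangle\le\langle d\rangle+V$ we deduce

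$$\langle h\rangle^2\le(1-\beta/2)\langle\vartheta\rangle^2+2V^2/\beta .$$

By (6), we also have $\langle a^{\rm in}\rangle^2\le24\langle\vartheta\rangle^2+16V^2$. Substituting these bounds in (18) gives

$$\langle a^{\rm out}\rangle^2\le\Big(1-\frac\beta{48}\Big)\|a_j\|^2+O\Big(\frac{\Psi_j^2+\sigma^2\|\omega_j\|^2}\beta+\gamma q^2\Big). \tag{20}$$

Neither (19) nor (20) has a constant depending on $T$. They can therefore be summed over subassemblies that use different steplengths.

*Summation.* Put $\Xi=\sigma\Omega/\beta^2$ and $Y=\sum_j\langle a_j^{\rm out}\rangle^2$. By (11), (12) and (15),

$$\sum_j\Psi_j^2=O(\beta^2\sigma^2\Omega^2),\qquad\gamma\sum_jq_j^2\le4\gamma\Xi^2=4\beta\sigma^2\Omega^2 .$$

Thus (20) gives $Y\le(1-\beta/48+O(\beta^3))\Xi^2$.

By Proposition 3, the new mismatch for the old reference matrices has norm at most $\sqrt Y+2\gamma\Xi$. By (8) and Proposition 6(iii), updating these matrices multiplies its square by at most $e^{128\gamma}$. Hence

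$$\|a^+\|^2\le Y+O(\gamma\Xi^2)\le(1-\sigma/4)\Xi^2 .$$

Summing (19), and using $\sigma\|a\|^2\le\beta\sigma^2\Omega^2$, we get

$$\sigma\|\omega^+\|^2+\|a^+\|^2\le(1-\sigma/2)\sigma\Omega^2+O(\beta\sigma^2\Omega^2)\le(1-\sigma/4)\sigma\Omega^2 .$$

Finally, $\|e^+\|\le2\gamma\Xi=2\beta^3\sigma\Omega$. Since $(\Omega^+)^2\ge(1-\sigma/4)\Omega^2$, the three invariants are preserved. □

## 6 Complexity of the frictional contact problems

We repeat Algorithm 1 until $\Omega\le\delta^3$, and then apply Proposition 1.

**Theorem 1.** *Consider an FC or RF problem (1) that satisfies Assumption 1, with any partition of the contacts. With probability at least $1-\varepsilon$, the algorithm returns an $\varepsilon$-solution after solving*

- *$\tilde O(\sqrt B)$ global systems, and*
- *$\tilde O(\sqrt B+\sqrt{\bar n})$ local systems in each subassembly.*

*The number of other operations is $\tilde O(n(\sqrt B+\sqrt{\bar n}))$.*

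*Proof.* Suppose first that all estimates succeed.

*Invariants.* Assume that (2), (10) and (11) have held up to the start of the current round. We have $\|\Delta y\|\le\delta^{-1/2}\vartheta$. By Proposition 6(i) and (12), the vector $y_j$ moves in each round by at most $64\delta^{-1/2}\sigma\rho\sqrt N/\beta^4$. The sum of $\sigma\rho$ over all rounds is at most $8\delta^{-2}$. Hence $\|y_j\|\le\delta^{-3}\beta^{-4}$ throughout the current round.

By (2) and $\xi=\delta x_j$, the entries of $x$ and $s$ are then at most $\delta^{-4}\beta^{-4}$. The stopping test has not been met, so the entries of $\omega_t$ are at least $\rho/2\ge\beta\delta^4$. Since $p=x/\omega$ and $1/p=s/\omega$,

$$\|\log p_t\|_\infty\le8\log(1/\delta)+5\log(1/\beta)\le1/\beta$$

when $C_1$ is large. This is (17), and Propositions 6 and 7 carry the invariants to the next round.

*Accuracy and global systems.* At termination, $\|\omega\|$ and $\|a\|$ are at most $\delta^3$. By (3) and (8), Proposition 1 applies. The number of rounds is $O(L/\sigma)=\tilde O(\sqrt B)$, and each uses one global system.

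*Local systems.* In every round,

$$\rho_j^+\ge(1-\sigma)\rho_j\Big(1+\frac{\gamma q_j}{\rho_j\sqrt{\bar N}}\Big).$$

The fraction is at most one, by (12) and $\lambda\le\bar N$. By (10) and (11), the final value of $\rho_j$ is at most $2\delta^3$, which is smaller than its initial value. We take logarithms, use $\log(1+z)\ge z/2$ on $[0,1]$, and sum over the rounds. This gives

$$\sum_{\text{rounds}}q_j/\rho_j=O(\gamma^{-1}L\sqrt{\bar N}).$$

The total number of steps of subassembly $j$ is therefore $\tilde O(\sqrt B+\sqrt{\bar n})$. By Propositions 2 and 5, each step costs $\tilde O(1)$ local systems and $\tilde O(|I_j|)$ other operations.

*Probability.* As long as no estimate fails, at most $e^{O(L)}$ estimates are made. Each uses fresh randomness. We take $\theta=e^{-C_2L}$ in Proposition 5, with $C_2$ large, and a union bound shows that a first failure occurs with probability at most $\varepsilon$. □

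## 7 Granular assemblies

**Assumption 2** (Bounded density in dimension $D\le3$)**.** *Each contact is assigned a point of $\mathbb R^D$. The points of two contacts of the same body are at distance at most one. Every unit cube contains the points of at most $c_0$ contacts.*

For $D=3$, one takes the contact points themselves and the largest diameter of a body as the unit of length. The assumption holds, for example, for non-overlapping spheres with a bounded ratio of radii in a box. Layers of bounded thickness satisfy it with $D=2$, and towers of bounded cross-section with $D=1$.

**Theorem 2.** *Under Assumptions 1 and 2, with $c_0$ fixed, an $\varepsilon$-solution of an FC or RF problem can be computed, with probability at least $1-\varepsilon$, in such a way that each contact enters*

$$\tilde O\big(n^{D/(2D+2)}\big)$$

*linear systems. This bound is $\tilde O(n^{3/8})$ for $D=3$ and $\tilde O(n^{1/3})$ for $D=2$. For $D=3$, the total size of all the systems and the number of other operations are $\tilde O(n^{11/8})$.*

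*Proof.* Let $1\le l\le n$ be an integer. Partition the contacts by the grid of side $l$, shifted by $\tau(1,\dots,1)$ with $\tau\in\{0,\dots,l-1\}$. We can take $\bar n=\min\{n,c_0l^D\}$.

A contact of a shared body lies within distance one of a grid hyperplane. For a given contact, this happens for at most $3D$ values of $\tau$. For some shift, there are thus at most $3Dn/l$ such contacts. Each accounts for at most twelve interface degrees of freedom, so $B=O(n/l)$.

Theorem 1 now gives $\tilde O(\sqrt{n/l}+l^{D/2})$ systems per contact. It remains to choose $l=\lceil n^{1/(D+1)}\rceil$. □

Other choices of $l$ trade local systems for global ones. For $D=3$ and $l$ of order $n^{1/3}$, only $\tilde O(n^{1/3})$ global systems are needed, while the number of local systems per contact stays within the classical bound $\tilde O(\sqrt n)$.

## 8 Conclusion

For granular assemblies of bounded density, the convex contact problem reduces to polynomially less linear algebra than the square root bound requires. This holds with rolling friction and with any redundancy of the constraints.

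The result has limits.

- The busy subassemblies may change from one round to the next. Since $T=\tilde O(1+\sqrt\lambda)$, the longest chain of dependent systems has length $\tilde O(\sqrt n)$, and we do not improve this bound.
- The theorem is a reduction to exact linear solves. It is most useful when their cost is nearly proportional to their size, or when global communication dominates. With direct factorizations, it does not improve the arithmetic bounds of [7, 9].
- The powers of $L$ are large, and we have not tested the algorithm numerically.

It remains open whether a recursive version reaches $n^{1/3+o(1)}$ systems per contact in three dimensions. It would also be useful to treat the Lorentz cones without a polyhedral approximation, and to use local steplengths in path following methods for the exact Coulomb law [1].

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $m=\lceil\log_2(1/\delta)\rceil$ and $\tau_i=2^{-i}\pi$. For the constraint $\|(u_1,u_2)\|\le t$, define linear forms in $(u_1,z)$ by $o_0=u_1$ and

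$$o_i=o_{i-1}\cos\tau_i+z_{i-1}\sin\tau_i,\qquad 1\le i\le m.$$

We impose the linear inequalities

$$z_0\ge\pm u_2,\qquad z_i\ge\pm(z_{i-1}\cos\tau_i-o_{i-1}\sin\tau_i),\qquad t\ge\pm o_m,\qquad\tau_mt\ge z_m .$$

If every $z_i$ takes its smallest admissible value, then $(o_i,z_i)$ has norm $\|(u_1,u_2)\|$ and a polar angle in $[0,\tau_i]$. This proves (i).

If the inequalities are violated by at most $\theta$, the norm decreases by at most $\theta$ at each stage. Hence $t\ge-\theta$ and $\|(u_1,u_2)\|\le t+\tau_m|t|+(m+3)\theta$. This proves (ii).

For the RF cone, let $t$ be one more component of $z$, and apply the construction to $(t,\bar u)$ and $(u_0-t,\tilde u)$. In (i), take $t=\|\bar u\|$. In (ii), both $|t|$ and $|u_0-t|$ are at most $|u_0|+\theta$, and we add the two estimates. □

*Proof of Proposition 1.* Let $v$ be the average of the copies. Extend $G$ and $G'$ block diagonally, and put $\tilde u=Hv+w$ and $F=G\tilde u+G'z$. Write $x=(x',x'')$ according to the two groups of slacks. We have $\delta z=G'^\top(x'-x'')$. Up to errors of norm at most $\Theta\delta^2\le\delta$, we also have

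$$s=(F+\delta x',\ \delta^{-1}\mathbf 1-F+\delta x''),\qquad Mv+f=H^\top G^\top(x'-x'').$$

Let $z^\circ$ be given by Lemma 1(i) for $u^\circ$. Then $F^\circ=Gu^\circ+G'z^\circ$ has entries in $[0,\frac1{2\delta}]$. We multiply the two equilibrium equations by $v-v^\circ$ and $z-z^\circ$, add them, and express $F$ through the slacks. This gives

$$\begin{aligned}&(v-v^\circ)^\top(Mv+f)+\delta z^\top(z-z^\circ)+\delta\|x\|^2+x'^\top F^\circ+x''^\top(\delta^{-1}\mathbf 1-F^\circ)\\&\qquad\le\delta(1+\|v-v^\circ\|+\|x\|).\end{aligned}$$

Consequently $\|v\|$, $\sqrt\delta\|z\|$, $\sqrt\delta\|x\|$ and $\|x''\|/\delta$ are at most $\Theta$.

Put $\tilde r=G^\top x'$. These bounds show that $\|Mv+f-H^\top\tilde r\|$ and $\|G'^\top x'\|$ are at most $\Theta\sqrt\delta$, and that

$$\tilde u^\top\tilde r=x'^\top F-\delta\|z\|^2-z^\top G'^\top x''\le\Theta\sqrt\delta .$$

Since $F\ge-\Theta\sqrt\delta\,\mathbf 1$, Lemma 1(ii) gives $\operatorname{dist}(\tilde u,\mathcal F^*)\le\Theta\sqrt\delta$. For $u'\in\mathcal F^*$, with $z'$ from Lemma 1(i), we have

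$$\tilde r^\top u'\ge-z'^\top G'^\top x'\ge-\Theta\sqrt\delta\,\|u'\| .$$

Thus $\operatorname{dist}(\tilde r,\mathcal F)\le\Theta\sqrt\delta$.

Increase the normal components of $\tilde u$ and $\tilde r$ as little as needed to obtain $u\in\mathcal F^*$ and $r\in\mathcal F$. The changes have norm at most $\Theta\sqrt\delta$. By Assumption 1,

$$\|r\|/R\le r^\top u^\circ\le\tilde r^\top\tilde u+(v^\circ-v)^\top H^\top\tilde r+\Theta\sqrt\delta\le\Theta .$$

Both residuals and $u^\top r$ are therefore at most $\Theta\sqrt\delta$.

Let $(\hat v,\hat u,\hat r)$ solve (1). Comparing the objective values of $\hat v$ and $v^\circ$ gives $\|\hat v\|\le\Theta$, and the last argument gives $\|\hat r\|\le\Theta$. Finally,

$$\|v-\hat v\|_M^2\le(u-\hat u)^\top(r-\hat r)+\Theta\sqrt\delta\le u^\top r+\Theta\sqrt\delta .$$

Hence $\|v-\hat v\|\le\Theta\delta^{1/4}\le\varepsilon$. □

## B The starting point

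Let $\rho=\delta^{-2}$ and $p^0=\delta^{-1/2}\mathbf 1$. Estimate $\ell$ at $(p^0)^{1-\beta}$ by Proposition 5(i). The slacks come in pairs, one from each group. Let $\ell^0$ assign to both members of a pair the larger of their two estimates, so that $\|\ell^0\|\le2\sqrt{2B}$. Put

$$\omega^0=4\rho(\mathbf 1+\sqrt\lambda\,\ell^0),\qquad x=\omega^0/\sqrt\delta,\qquad\xi=\delta x,\qquad v=-M^{-1}f,$$

and set $z$, $g$, $e$ and $\phi$ to zero.

Since $x'=x''$, the equilibrium equations in (2) hold. All copies agree and $g=0$, so $a=0$. The slacks are $s=\sqrt\delta\,\omega^0(\mathbf 1+\theta)$ with $\|\theta\|_\infty\le\sqrt\delta/2$, and are therefore positive. Moreover,

$$\tfrac12\omega^0\le\omega\le2\omega^0,\qquad\|\log(p/p^0)\|_\infty\le\sqrt\delta .$$

By Proposition 4, replacing $p^0$ by $p$ changes each entry of $\sqrt\lambda\,\ell$ by at most $2\sqrt{\delta N}\le1$. Hence

$$\rho\alpha\le\rho(2\cdot\mathbf 1+\sqrt\lambda\,\ell^0)\le\omega,$$

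which is (10). Finally, $\|\omega\|\le32\rho\sqrt N\le\Omega$, which gives (11). This point also satisfies $\|y_j\|\le\delta^{-2}$, as used in the proof of Theorem 1.
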